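# Chore Cutting: Truth and Connected Pieces by Lottery

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the division of a divisible chore among $n$ strategic agents with piecewise-constant costs, when the whole chore must be assigned and every agent must receive a single interval. We ask how fair *every outcome* can be if truthfulness is required only in expectation. We construct a truthful-in-expectation mechanism in which every agent always bears at most $1+O((\ln^5 n/n)^{1/7})$ times her proportional share. The error cannot be removed: for every $n\ge2$, no such mechanism achieves the factor $1+\frac1{28n}$, even for hungry agents. We also study mechanisms that give each point to each agent with probability $1/n$. Their optimal factor tends to $2$, and $2+o(1)$ is attained in expected polynomial time. Both upper bounds are asymptotic in $n$, and the first uses a fixed point theorem.

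## 1 Introduction

In chore cutting, an undesirable resource, such as a night shift, is modelled as an interval and shared among $n$ agents who disagree about the cost of its parts. An allocation is *proportional* if each agent bears at most $1/n$ of her total cost, and *envy-free* if nobody prefers another agent's piece. One usually also wants *connected* pieces. When costs are known, these demands are compatible [18].

Private costs change the picture. Sanpui [17] shows that no deterministic truthful envy-free mechanism gives connected pieces, even for two *hungry* agents, whose cost densities are everywhere positive. His proof for hungry agents shows that truthfulness forces the pieces to fragment.

The usual escape from such impossibilities is a lottery. One cuts the chore into $n$ parts that everybody considers equal and assigns them at random [6, 16]. This is truthful in expectation, but it fragments the chore too: such a partition can require $n(n-1)$ cuts [1]. One can instead give everything to a random agent. This is truthful in expectation and connected, but the loser bears $n$ times her share. We therefore ask:

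*If pieces must be connected and truthfulness is required in expectation, how close to proportional can every outcome be?*

### 1.1 Our Results

A mechanism has *ratio* $\rho$ if, in every outcome, each agent bears at most $\rho/n$ of her total cost. All our mechanisms assign the whole chore in connected pieces. We know of no earlier truthful mechanism of this kind, deterministic or randomized, whose ratio on all piecewise-constant costs beats the trivial value $n$.

Our main result is that the optimal ratio tends to $1$. We also solve the problem asymptotically for *uniform* mechanisms, which give each point to each agent with probability $1/n$. Both lotteries described above are uniform.

| Mechanisms | Lower bound, all $n\ge2$ | Upper bound |
|---|---|---|
| Truthful in expectation | $1+\frac1{28n}$ (Theorem 1) | $1+O\big((\ln^5 n/n)^{1/7}\big)$ (Theorem 3) |
| Uniform | $n/\lceil n/2\rceil$ (Theorem 2) | $2+O\big(\sqrt{\ln n/n}\big)$ (Theorem 4) |

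Theorem 1 extends the connected-piece impossibility of [17] to lotteries, to every number of agents, and to approximate proportionality. The mechanism of Theorem 3 is also nearly envy-free: in every outcome, envy exceeds $n^{-4}$ of the total cost for only a vanishing fraction of the pairs of agents.

The upper bounds are informative only for large $n$, and the constants in Theorem 3 are very large. We do not claim that its mechanism is efficient. The exact rate of convergence to $1$ remains open.

### 1.2 Related Work

Chen et al. [6] initiated the study of deterministic truthful cake cutting. Bu, Song and Tao [5] rule out deterministic truthful proportional mechanisms for two agents, and obtain connected pieces under a weaker, risk-averse notion of truthfulness. Menon and Larson [15] rule out approximate proportionality for deterministic truthful cake mechanisms with connected pieces. For chores, Bei, Huzhang and Suksompong [4] prove a two-agent impossibility for connected envy-free mechanisms. They and Francis [8] give truthful mechanisms for piecewise-uniform costs, without connectivity.

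Recent work on indivisible items prescribes truthful marginal probabilities and then implements them by a lottery with fair outcomes. See [2, 14] for goods, and Lin, Tao, Wu and Zhang [13] for chores. We follow this plan. Those papers do not require connected bundles, which is the main difficulty here.

Several ingredients of Theorem 3 have precedents. Computing a menu from a sample of agents comes from random-sampling auctions [10]; see also [11]. Letting designated agents absorb an imbalance appears in [7]. Our quadratic penalty is in the spirit of scoring-rule mechanisms [9]. Proposition 2 is a smoothed version of the existence theorem in [18], and Proposition 4 is the interval-colouring argument of [3].

## 2 Preliminaries

The chore is $[0,1)$. All intervals are of the form $[a,b)$ and may be empty. Agent $i$ has a non-negative piecewise-constant density, which defines a cost measure $v_i$. We normalize $v_i([0,1))=1$; an agent with zero total cost can be treated as having constant density.

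An *allocation* is a partition $(A_1,\dots,A_n)$ of the chore into intervals. A *mechanism* maps reported costs to a lottery over allocations. The *marginal* of agent $i$ is $X_i(x)=\Pr[x\in A_i]$. For every cost measure $v$,
$$\mathbb E\,v(A_i)=\int X_i\,dv .$$

**Definition 1.** A mechanism is said to

- be *truthful in expectation* if, whatever the others report, each agent minimizes her expected cost by reporting truthfully;
- have *ratio* $\rho$ if, at every reported profile, $v_i(A_i)\le\rho/n$ for all $i$ with probability one;
- be *uniform* if $X_i=1/n$ almost everywhere, for all $i$ and all profiles.

A uniform mechanism is truthful in expectation and envy-free in expectation. An envy-free allocation is proportional.

**Definition 2.** A *weighted family* is a finite list of intervals $I$ with weights $\omega_I\ge0$. It represents the function $\sum_I\omega_I\mathbf 1_I$, and its *total weight* is $\sum_I\omega_I$.

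To *cut* a family at a point, replace each interval containing that point by its two parts, each with the original weight. This preserves the function and increases the total weight by at most the maximum of the function.

We use two standard facts.

- **Birkhoff–von Neumann theorem.** A non-negative matrix with row sums $1$ and column sums at most $1$ is the expectation of a random matching that covers all rows.
- **Bernstein's inequality.** Sample $s$ numbers without replacement from a list in $[0,1]$ with mean $\mu$. The sample mean differs from $\mu$ by more than $t$ with probability at most $2\exp(-st^2/(2\mu+2t/3))$. Sampling without replacement is covered by [12, Theorem 4].

## 3 Impossibility Results

**Theorem 1.** For every $n\ge2$, no truthful-in-expectation mechanism has ratio $1+\frac1{28n}$, even for hungry agents. In particular, none always returns an envy-free allocation.

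*Proof.* Suppose such a mechanism exists. Rescale the chore to $[0,n)$ and every total cost to $n$. Put $\delta=\frac1{28n}$ and $\kappa=n\delta=\frac1{28}$. Every piece costs its owner at most $1+\delta$. Let $u$ be the density $1$.

Number the $n$ pieces from left to right, with empty pieces last, and consider the piece in position $p$. Suppose the other pieces have length at most $1+\delta$, except for one that may be longer by $\lambda$. Adding lengths on each side shows that the piece in position $p$ contains
$$[\,p-1+\kappa+\lambda,\ p-\kappa-\lambda\,).\tag{1}$$
Write $M_p=[p-\frac34,p-\frac14)$. We consider three instances.

**Instance 1.** Agent 1 reports $g'$ and the others report $u$. The density $g'$ spreads cost $1+2\delta$ evenly on each of $[1+\kappa,1+2\kappa),M_3,\dots,M_n$. It spreads the remaining cost, which is positive, evenly elsewhere.

By (1) with $\lambda=0$, every position $p\ge2$ is too costly for agent 1. So her piece is $[0,z)$, and $z<1+2\kappa$.

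**Instance 2.** Agent 1 reports $g$ and the others report $u$. The density $g$ equals $\frac12$ on $[0,\frac54)$ and spreads cost $1+2\delta$ evenly on each of $M_2,\dots,M_n$. It spreads the remaining cost $\frac38-2(n-1)\delta>0$ evenly elsewhere.

Again her piece is $[0,z)$, now with $z<\frac74$, so it costs her at least $z/2$. Reporting $g'$ would cost her at most $(1+2\kappa)/2$. Truthfulness gives $\mathbb E z\le1+2\kappa$. Hence some agent $j\ne1$ receives expected length at least
$$1-\frac{2\kappa}{n-1}\ge1-4\delta.\tag{2}$$

**Instance 3.** This is Instance 2, except that $j$ reports the density equal to $1-6(2n-1)\delta$ on $[0,\frac12)$ and to $1+6\delta$ elsewhere. This density is positive and has total cost $n$.

Under it, any interval $I$ costs at least $|I|-6\kappa$. So the piece of $j$ has length at most $1+\delta+6\kappa$. By (1) with $\lambda=6\kappa$, agent 1 in position $p$ receives all of $M_p$. She must therefore be first, and her piece contains $[0,\frac34)$. The piece of $j$ thus lies where her reported density is $1+6\delta$, and its length is at most
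$$\frac{1+\delta}{1+6\delta}<1-4\delta,$$
since $\delta<\frac1{24}$. By (2), agent $j$ gains in Instance 2 by making this report, a contradiction. ∎

**Theorem 2.** For every $n\ge2$, every uniform mechanism has ratio at least $n/\lceil n/2\rceil$.

*Proof.* Let $k=\lceil n/2\rceil$, and let $v_i$ have constant density on $J_i=[\frac{i-1}n,\frac in)$ and vanish elsewhere. Suppose every piece costs its owner at most $\alpha<1/k$.

Choose $x_0<\dots<x_k$ in the interior of $J_i$ with $X_i(x_l)=1/n$ and $v_i([x_{l-1},x_l))>\alpha$. The piece $A_i$ contains at most one of these points. If it contains $x_l$, then its left endpoint is interior to $J_i$ when $l>0$, and its right endpoint is interior to $J_i$ when $l<k$.

So the expected number of cuts interior to $J_i$ is at least $2k/n$. Summing over $i$ gives at least $2k\ge n$ cuts in expectation. But an allocation has at most $n-1$ cuts. ∎

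## 4 A Nearly Proportional Mechanism

**Theorem 3.** Let $\varepsilon=10(\ln^5n/n)^{1/7}$. There is a truthful-in-expectation mechanism with ratio $1+O(\varepsilon)$. In each of its outcomes,
$$v_i(A_i)\le v_i(A_j)+n^{-4}$$
for all but $O(\varepsilon n^2)$ ordered pairs $(i,j)$.

We first explain the idea. A random sample of agents is used to cut the chore into slightly fewer than $n$ cells. Almost all other agents choose a lottery over the cells from a fixed menu. They favour cells that are cheap for them, and the demand for the cells is nearly balanced.

The leftover demand is met by a few *helpers*, who take short intervals inside the cells. Rare events, such as an unrepresentative sample, cannot simply be discarded, since that would disturb the incentives. Instead, each agent makes up her marginal from those events in the outcomes where she is sampled.

*Proof.* We may assume that $n$ is large, since for bounded $n$ we can give everything to a random agent. Set
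$$d=\Big\lceil\frac{4\ln n}{\varepsilon}\Big\rceil,\quad \eta=\frac\varepsilon d,\quad \tau=n^{-4},$$
$$s=\lceil\varepsilon n\rceil,\quad h=\lceil26\eta n\rceil,\quad m=\lfloor(1-31\varepsilon)n\rfloor .$$
Fix $h$ helpers in advance. Let $N'$ be the set of the other $n'=n-h$ agents, and let $S$ be a uniformly random $s$-subset of $N'$. As $h=o(\varepsilon n)$, we have $n'-s\ge(1-2\varepsilon)n$.

### 4.1 The Menu

For $a\in\mathbb R^d$, let $q(a)$ minimize $\langle q,a\rangle+\frac\tau2\|q\|_2^2$ over probability vectors $q$. This is the Euclidean projection of $-a/\tau$ onto the simplex. Hence $q$ commutes with permutations of the coordinates, is $1/\tau$-Lipschitz, and has $q_1$ non-increasing in $a_1$. The optimality conditions also give
$$q_l(a)>0\ \Longrightarrow\ a_l\le\min_{l'}a_{l'}+\tau.\tag{3}$$

Let $P=(C_1,\dots,C_m)$ be a partition into consecutive intervals, called *cells*, and let $v$ be a cost measure. Draw $c_1,\dots,c_d$ independently and uniformly from $\{1,\dots,m\}$, and put $q=q(v(C_{c_1}),\dots,v(C_{c_d}))$. Define
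$$y_c(v,P)=\mathbb E\sum_{l:\,c_l=c}q_l=\frac dm\,\mathbb E[q_1\mid c_1=c],$$
$$Y(v,P)=\sum_cy_c(v,P)\,\mathbf 1_{C_c}+\frac\tau2\,\mathbb E\|q\|_2^2\;\mathbf 1_{[0,1)}.$$
The last term charges the quadratic penalty as a tiny share of the whole chore.

Let $\theta(v,P)$ be the $\lceil\varepsilon m\rceil$-th smallest cell cost. At least $(1-\varepsilon)m$ cells cost at least $\theta$, so $\theta\le1/((1-\varepsilon)m)$. Call a cell *cheap* for $v$ if it costs at most $\theta+\tau$.

**Proposition 1.**

(a) $\int Y(v,P)\,dv\le\int Y(v',P)\,dv$ for all $v,v'$.

(b) $\sum_cy_c=1$ and $0\le y_c\le d/m$. An empty cell has the largest $y_c$.

(c) The sum of $y_c$ over the cells that are not cheap is at most $n^{-4}$.

*Proof.* The whole chore costs $1$. So $\int Y(v',P)\,dv$ is the expected value of the objective defining $q$, taken with the costs of $v$ and evaluated at the minimizer for $v'$. This gives (a).

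Part (b) follows from the two formulas for $y_c$ and the monotonicity of $q_1$.

By (3), a cell that is not cheap receives weight only if all $d$ draws cost more than $\theta$. This has probability at most $(1-\varepsilon)^d\le n^{-4}$, which gives (c). ∎

### 4.2 Balancing the Demand

**Proposition 2.** There is a partition $P_S$, depending only on $S$ and the reports in $S$, with $\frac1s\sum_{i\in S}y_c(v_i,P_S)=\frac1m$ for every $c$.

*Proof.* Describe a partition by its vector $\ell$ of cell lengths, and let $D_c(\ell)$ be the average in the statement. The map sending $\ell$ to the projection of $\ell+D(\ell)$ onto the simplex is continuous, so Brouwer's theorem gives a fixed point.

At a fixed point, $D_c$ is maximal whenever $\ell_c>0$. By Proposition 1(b), it is also maximal whenever $\ell_c=0$. So all $D_c$ are equal, and they sum to $1$. We take the lexicographically first solution. ∎

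Call $S$ *good* if, for every $c$,
$$\Big|\frac m{n'-s}\sum_{i\in N'\setminus S}y_c(v_i,P_S)-1\Big|\le\eta .$$

**Proposition 3.** At every profile, the probability $\gamma$ that $S$ is not good is at most $n^{-4}$.

The partition has more cells than the sample has agents, so overfitting is a concern. It does not occur because each $y_c$ is an average of functions of only $d$ intervals.

*Proof.* For a $d$-tuple $I$ of intervals, let $\phi_i(I)=q_1(v_i(I_1),\dots,v_i(I_d))$. Let $\mu(I)$ and $\hat\mu(I)$ be its averages over $N'$ and over $S$. Put $\lambda=\eta/8$.

Take a grid dividing the chore into $n^8$ intervals of equal measure under $\sum_{i\in N'}v_i$. Rounding the endpoints of $I$ down to the grid changes each cost by at most $2n^{-7}$. It therefore changes each $\phi_i$ by at most $2\sqrt d\,n^{-7}/\tau\le n^{-2}$. There are at most $n^{17d}$ tuples of grid intervals.

For each of these tuples, Bernstein's inequality gives
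$$\Pr\big[\,|\hat\mu-\mu|>\lambda(\mu+1/d)\,\big]\le2\exp\Big(-\frac{s\lambda^2}{3d}\Big)\le2\exp\Big(-\frac{\varepsilon^3n}{192d^3}\Big)\le2n^{-22d}.$$
The last step uses $d\le5\ln n/\varepsilon$ and $\varepsilon^7n=10^7\ln^5n$.

Take a union bound, and note that $3n^{-2}\le\lambda/d$. With probability at least $1-n^{-4}$, *every* $d$-tuple of intervals then satisfies
$$|\hat\mu-\mu|\le\lambda(\mu+2/d).$$

Apply this to the tuples $(C_c,C_{c_2},\dots,C_{c_d})$ of cells of $P_S$, and average over $c_2,\dots,c_d$. By Proposition 2, $\hat\mu$ averages to $1/d$. The average of $\mu$ is $z/d$, where $z=\frac m{n'}\sum_{i\in N'}y_c(v_i,P_S)$. Thus $|z-1|\le\lambda(z+2)$, and so $|z-1|\le4\lambda$.

Removing $S$, on which the demand is exactly balanced, multiplies this deviation by $n'/(n'-s)\le2$. Hence $S$ is good. ∎

### 4.3 Truthful Marginals

Put $\beta=(1-2\eta)m/(n'-s)$, so that $\beta\le(1-31\varepsilon)/(1-2\varepsilon)\le1$. We prescribe the marginals
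$$X_i=\beta\,\mathbb E_S\big[\mathbf 1_{\{i\notin S\}}\,Y(v_i,P_S)\big]\quad(i\in N'),\qquad X_j=\frac1h\Big(1-\sum_{i\in N'}X_i\Big)\quad(j\text{ a helper}).\tag{4}$$
Here the expectation is over all samples, good or not.

*Any* mechanism with these marginals is truthful in expectation. Indeed, a helper's report does not affect her marginal. For $i\in N'$, the partition $P_S$ does not depend on her report when $i\notin S$, so Proposition 1(a) applies to each term of the expectation.

It remains to implement (4) exactly, at each profile, using only allocations with the required guarantees.

### 4.4 Implementing the Marginals

**Proposition 4.** Suppose a weighted family represents a function bounded by $\frac12$, and is divided into classes of total weight at most $\frac12$ each. Then there is a random subfamily of pairwise disjoint intervals, with at most one from each class, that contains each nonempty $I$ with probability $\omega_I$.

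*Proof.* Process the nonempty intervals in order of left endpoint. Every earlier interval that conflicts with $I$ either contains the left endpoint of $I$ or belongs to its class. These intervals, together with $I$, have total weight at most $1$.

So we can assign to $I$ a subset of $[0,1)$ of measure $\omega_I$, disjoint from the subsets assigned to those intervals. Draw a uniform point and select the intervals whose subsets contain it. ∎

The mechanism draws $S$ *conditioned on being good*. Let $C_1,\dots,C_m$ be the cells of $P_S$. We split the marginals into three parts.

**Cheap cells.** Set $w_{ic}=(1-\gamma)\beta\,y_c(v_i,P_S)$ if $i\in N'\setminus S$ and $C_c$ is cheap for $i$. Set $w_{ic}=0$ otherwise. Write $w_c=\sum_iw_{ic}$. Since $S$ is good, Proposition 1(c) gives
$$(1-\gamma)\big((1-2\eta)(1-\eta)-n^{-3}\big)\le w_c\le(1-2\eta)(1+\eta).$$
In particular,
$$1-4\eta\le w_c\le1-\eta.\tag{5}$$

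**Debts.** For $i\in N'$, formula (4) can be written as
$$X_i=\mathbb E\Big[\sum_cw_{ic}\mathbf 1_{C_c}\ \Big|\ S\text{ good}\Big]+B_i.\tag{6}$$
Here $B_i$ collects the samples that are not good, the cells that are not cheap, and the penalty. It is a weighted family of total weight at most $\gamma+n^{-4}+\tau/2\le3n^{-4}$.

Let $p_i=\Pr[i\in S\mid S\text{ good}]$, so that $p_i\ge s/n'-\gamma\ge1/n$. Give each $i\in S$ the family $B_i/p_i$. The combined total weight $b$ of these families is at most $3n^{-2}$, which is less than $\eta$.

**Leftover.** Define
$$R=1-\sum_cw_c\mathbf 1_{C_c}-\sum_{i\in S}\frac{B_i}{p_i}=\sum_c(1-w_c-b)\mathbf 1_{C_c}+\Big(b-\sum_{i\in S}\frac{B_i}{p_i}\Big).$$
The coefficients in the first sum on the right are non-negative by (5). The last bracket is represented by the complements of the debt intervals, and each complement consists of at most two intervals. So $R$ is a weighted family of total weight at most $4\eta m+2b\le5\eta n$, and $R\le4\eta$ pointwise. Give each helper the family $R/h$.

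The allocation is now built in two steps.

**Step 1: insert short intervals.** Cut the family of each helper and of each sampled agent at the cell boundaries, and also at $n-1$ points that divide her own cost equally. This is fewer than $2n$ points for each agent. Every interval now lies within one cell and costs its owner at most $1/n$.

A helper's total weight is now at most $(5\eta n+2n\cdot4\eta)/h\le\frac12$. The sampled agents together have total weight at most $(1+2n)b\le\frac12$. On the cell $C_c$, all these families sum to $1-w_c\le\frac12$.

Apply Proposition 4, with one class for each helper and one class for the entire sample. Give the selected intervals to their owners. There are at most $h+1$ of them. A point of $C_c$ remains unassigned with probability exactly $w_c$.

**Step 2: fill the gaps.** Condition on the outcome of Step 1. The unassigned part of $C_c$ consists of $k_c$ maximal intervals, called *fragments*. The number $k_c$ is at most one more than the number of intervals inserted in $C_c$.

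We want each fragment of $C_c$ to go to agent $i\in N'\setminus S$ with probability $w_{ic}/w_c$. For each fragment, these probabilities sum to $1$. For each agent, Proposition 1(b) and (5) bound their sum by
$$\sum_ck_c\frac{w_{ic}}{w_c}\le\frac\beta{1-4\eta}\Big(1+\frac{(h+1)d}m\Big)\le\frac{(1-31\varepsilon)(1+28\varepsilon)}{(1-2\varepsilon)(1-\varepsilon)}\le1 .$$
Here we used $4\eta\le\varepsilon$ and $(h+1)d\le26\varepsilon n+2d$. The Birkhoff–von Neumann theorem gives a random matching with the desired probabilities. The whole chore is now assigned, and each agent holds at most one interval.

**Marginals.** Fix $S$ and $x\in C_c$. An agent $i\in N'\setminus S$ receives $x$ with probability $w_c\cdot w_{ic}/w_c=w_{ic}$. An agent $i\in S$ receives it with probability $B_i(x)/p_i$. Averaging over good $S$ and using (6), each $i\in N'$ has marginal exactly $X_i$. The helpers share the remainder equally, so (4) holds.

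**Ratio.** An inserted interval costs its owner at most $1/n$. A fragment lies in a cell that is cheap for its owner, so it costs her at most
$$\frac1{(1-\varepsilon)m}+\tau=\frac{1+O(\varepsilon)}n .$$

**Envy.** Let $i\in N'\setminus S$ and $\theta=\theta(v_i,P_S)$, so that $v_i(A_i)\le\theta+\tau$. If $\theta=0$, she envies nobody by more than $\tau$.

Otherwise, at least $(1-\varepsilon)m$ nonempty cells cost her at least $\theta$. All but at most $h+1$ of them are given whole to distinct agents. So her envy exceeds $\tau$ towards at most $n-(1-\varepsilon)m+h+1=O(\varepsilon n)$ agents.

The helpers and the sampled agents number $O(\varepsilon n)$, so they contribute $O(\varepsilon n^2)$ further pairs. This proves Theorem 3. ∎

**Corollary 1.** For indivisible chores on a path with additive costs, there is a truthful-in-expectation mechanism that assigns all chores in contiguous bundles and has the following guarantee. In every outcome, each nonempty bundle, without its costliest chore, costs its owner at most $(1+O(\varepsilon))/n$ of her total.

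*Proof.* Represent chore $g$ by $[g-1,g)$ with constant density, and apply Theorem 3 after rescaling. Draw an independent uniform $U\in[0,1)$, and give chore $g$ to the owner of the point $g-1+U$. Bundles are contiguous, and expected costs are unchanged under every additive cost function. So truthfulness is preserved.

Suppose a bundle has first chore $g$ and last chore $g'>g$. Its cost exceeds that of its owner's interval by at most $U$ times the cost of $g$ plus $1-U$ times the cost of $g'$. This is at most the cost of its costliest chore. Bundles with one chore satisfy the claim trivially. ∎

## 5 An Asymptotically Optimal Uniform Mechanism

**Theorem 4.** There is a uniform mechanism with ratio $2+O(\sqrt{\ln n/n})$. It asks each agent only for fewer than $n/2$ quantiles of her cost, and then runs in expected time polynomial in $n$.

The idea is to sweep the chore with a queue of agents, whose head does the work. Every move is a bijection on the states of the queue, so a uniformly random state stays uniformly random.

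*Proof.* Again assume that $n$ is large, and put $k=\lfloor n/2-4\sqrt{n\ln n}\rfloor$. Each agent places $k$ *marks* that divide her cost into $k+1$ equal parts. List the $nk$ marks from left to right, breaking ties arbitrarily and treating tied marks as distinct. They delimit $nk+1$ *segments*, some of which may be empty.

Call an assignment of the segments *valid* if each agent's segments are consecutive and no agent gets both segments adjacent to one of her own marks. A valid assignment costs each agent at most $1/(k+1)$. So it suffices to find a lottery over valid assignments that gives each segment to each agent with probability $1/n$.

**The sweep.** Choose a *spare* agent and a *special* segment, independently and uniformly. In a *state*, some of the other $n-1$ agents stand in an ordered queue, and each of the rest is *parked* at one of her own marks.

Start from a uniformly random state and sweep from left to right. On crossing a mark $x$ of agent $i$, apply the appropriate rule:

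1. If $i$ is the head of the queue, she leaves it and parks at $x$.
2. If $i$ is parked at $x$, the current head, if any, moves to the tail, and $i$ takes her place at the front.
3. Otherwise, nothing happens.

Just before assigning the special segment, move the head, if any, to the tail. Each segment goes to the current head, if there is one.

**Proposition 5.** There is an event $E$ of probability at least $1-2n^{-9}$ on which the sweep produces a valid assignment of all segments. On $E$, the special segment is the first segment of its recipient. Moreover, given the spare agent and the special segment, the state is uniformly distributed at all times.

*Proof.* Rule 1 maps the states with $i$ at the head bijectively onto the states with $i$ parked at $x$. Rule 2 is a bijection in the opposite direction. Moving the head to the tail is also a bijection. This proves the last claim.

The number of states with $r$ parked agents is
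$$\binom{n-1}rk^r(n-1-r)!=(n-1)!\,\frac{k^r}{r!}.$$
So at all times, the number of parked agents is a Poisson variable of mean $k$, conditioned to be at most $n-1$.

Let $r_0$ and $r_1$ be the initial and final values of this number, and let $E$ be the event $r_0+r_1\le n-3$. If $E$ fails, one of $r_0,r_1$ is at least $k+t$, where $t=n/2-1-k\ge3\sqrt{n\ln n}$. The Poisson tail bound $\exp(-t^2/(2(k+t)))\le n^{-9}$ gives the claimed probability.

Every initially parked agent is released when her mark is crossed. An agent parked by Rule 1 is never released. Hence Rule 1 is applied exactly $r_1$ times.

Call a member of the initial queue *fresh* if she has not yet been the head. The fresh agents always stand directly behind the head. On $E$ there are at least $r_1+1$ of them at the start. One is used up by each application of Rule 1, and one by the move at the special segment. Rule 2 uses none, and installs an agent who has never been the head.

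So on $E$ the queue is never empty, and nobody becomes the head twice. Rule 1 prevents an agent from working across her own mark. The assignment is therefore valid, and the special segment goes to a new head. ∎

**Making the marginals exact.** Condition on $E$, and let $p_{j\sigma}$ be the probability that segment $\sigma$ goes to agent $j$. For $i\ne j$, let $E_{ij\sigma}$ be the event that $i$ is spare, $\sigma$ is special, and $j$ receives $\sigma$. These events are disjoint.

Before conditioning, the head is equally likely to be any agent other than the spare one, and the queue can be empty only outside $E$. Conditioning changes each probability by at most $2n^{-9}$. Therefore
$$p_{j\sigma}=\frac1n+O(n^{-9}),\qquad\Pr[E_{ij\sigma}]=\frac1{n(n-1)(nk+1)}+O(n^{-9})\ge\frac32n^{-4}.$$

Draw $n^{10}$ independent sweeps conditioned on $E$, and from now on use their empirical distribution. By Hoeffding's inequality and a union bound, with probability $1-o(1)$ none of the probabilities above changes by more than $n^{-4}/3$. In that case,
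$$|p_{j\sigma}-1/n|\le n^{-4}\le\Pr[E_{ij\sigma}]\qquad\text{for all }i\ne j\text{ and all }\sigma.\tag{7}$$
Redraw the list until (7) holds.

For each $\sigma$, choose transfers of probability from the agents $j$ with $p_{j\sigma}>1/n$ to the agents $i$ with $p_{i\sigma}<1/n$, so that all these probabilities become $1/n$. Each transfer is at most $n^{-4}$. By (7), we can carry it out on a part of $E_{ij\sigma}$ of the required probability, by handing $\sigma$ from $j$ to $i$.

Validity is preserved, because $j$ loses only her first segment and $i$ had nothing. The transfers do not interfere, because the events are disjoint. The resulting lottery is exactly uniform for every accepted list, and all steps take expected polynomial time. ∎
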